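\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,bm}
\newcommand{\Pf}{\operatorname{Pf}}
\begin{document}

\title{Minimal order of differential recursions in zero-dimensional replica field theories at $\beta=1$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
At $\beta=2$, replica partition functions obey the second-order Toda equation for every radial action. At $\beta=1$, Vidal and Kanzieper found a third-order recursion for the action of the Gaussian orthogonal ensemble. We determine how far their result extends to other actions, for the fermionic partition functions $z_n$ with integer $n\ge2$. The least order of an action-independent algebraic differential equation connecting $z_{n-1}$, $z_n$ and $z_{n+1}$ is exactly $2n$. For each real polynomial action of degree $d\ge13$, with coefficients polynomial in the energy, the least order is $\min(2n,d/3)+O(1)$. Linear growth persists for recursions of any fixed length. We also construct fermionic integrals, with complex weights and sufficiently many replicas, that reproduce an arbitrary Pfaff $\tau$ function to any prescribed order.
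\end{abstract}

\maketitle

{\it Introduction.}---Nonlinear replica $\sigma$ models extract spectral correlations from partition functions that are initially defined for an integer number $n$ of replicas. In zero dimensions, an effective way to approach $n=0$ is to find an exact equation in which $n$ is only a parameter. For the unitary symmetry class ($\beta=2$), Kanzieper \cite{K} and Splittorff and Verbaarschot \cite{SV} used the Toda equation
\begin{equation}\label{toda}
Z_nZ_n''-(Z_n')^2=Z_{n-1}Z_{n+1}.
\end{equation}
This is an identity between Hankel determinants, so it holds whatever radial term is added to the action.

The orthogonal class ($\beta=1$) was treated by Vidal and Kanzieper \cite{VK}. Up to normalization, their fermionic partition function is the case $U=0$ of
\begin{equation}\label{zn}
z_n(s)=\frac1{n!}\int_{[-1,1]^n}\Delta({\bm\lambda})^4\prod_{i=1}^n w(\lambda_i)e^{s\lambda_i}d\lambda_i,
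\qquad w(\lambda)=(1-\lambda^2)e^{U(\lambda)}.
\end{equation}
Here $\Delta$ is the Vandermonde determinant and $s=-i\pi\omega$ is the energy variable. We call the real function $U$ the action. A quadratic action, for example, arises for parametric level correlations \cite{SA}. Reference \cite{VK} gives a third-order differential equation connecting $z_{n-1}$, $z_n$ and $z_{n+1}$, and recovers from it the two-point function of the Gaussian orthogonal ensemble. Its authors expect the method to extend to other models.

Their derivation has two ingredients. The first is the Pfaff--KP hierarchy \cite{HO,ASvM}, which holds for every action but involves auxiliary variables. The second is a set of Virasoro constraints, which remove these variables but depend on the action. One might hope to dispense with the second ingredient. Like a Hankel matrix, the skew-symmetric matrix behind Eq.~(\ref{zn}) is built from only $O(n)$ moments, whereas a general skew-symmetric matrix has $O(n^2)$ entries. The integrals (\ref{zn}) must therefore obey identities beyond the hierarchy, and one of them could be an analogue of Eq.~(\ref{toda}).

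Earlier work provides equations for special data. Adler and van Moerbeke \cite{AvM} derived recursions for the classical weights. Widom \cite{W} showed that the orthogonal and symplectic kernels are finite-rank corrections of the unitary one when $w'/w$ is rational. Fyodorov \cite{F} recently used a banded skew-symmetric matrix to obtain a recursion for a matrix Airy integral, and noted that the bandwidth bound grows with the degree of the action. Kodama and Pierce \cite{KP} reduced the even Pfaff flows to Toda flows for special initial conditions. For the orthogonal ensemble with even couplings, Benassi, Dell'Atti and Moro \cite{BDM} obtained a chain with infinitely many fields. None of these results excludes a simpler equation, and we know of no earlier lower bound for the recursions considered here.

In this paper we prove such bounds. For three consecutive partition functions, no action-independent equation has lower order than the one obtained by eliminating the moments. Throughout, the number of replicas is an integer.

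\medskip
{\it Recursions in the energy variable.}---We state the results first. A {\it recursion of order $r$} connecting $z_{n+1},\dots,z_{n+k}$ is an identity
\begin{equation}\label{rec}
P\Big(s;\ z_m^{(j)}(s):\ n<m\le n+k,\ 0\le j\le r\Big)=0,
\end{equation}
where $P$ is a nonzero complex polynomial. Its degree is unrestricted, and it may be chosen separately for each $n$. A recursion is {\it universal} if the same $P$ works for all real polynomial actions. We write $r_{\min}$ for the least possible order.

\smallskip
{\bf Theorem 1.} {\it (a) For $n\ge2$, universal recursions connecting $z_{n-1},z_n,z_{n+1}$ have
\begin{equation}
r_{\min}=2n.
\end{equation}
(b) For $n\ge0$ and $k\ge2$, universal recursions connecting $z_{n+1},\dots,z_{n+k}$ have}
\begin{equation}\label{kterm}
\frac{n}{6k}-4k<r_{\min}\le\frac{4n}{k-1}+4.
\end{equation}

The next theorem lets the recursion depend on the action, as it does in Ref.~\cite{VK}.

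\smallskip
{\bf Theorem 2.} {\it (a) Let $U$ be any real polynomial of degree $d\ge13$, and let $n\ge2$. Recursions connecting $z_{n-1},z_n,z_{n+1}$ for this action have
\begin{equation}\label{fixed}
\min\Big(2n,\ 2\Big\lfloor\frac{d-1}{6}\Big\rfloor\Big)\le r_{\min}\le
\min\Big(2n,\ \Big\lfloor\frac{d+1}{3}\Big\rfloor\Big).
\end{equation}
(b) If $U$ is a real polynomial of degree $d$ and $\min(n,d)\ge25k(4k+r)$, no recursion of order $r$ connects $z_{n+1},\dots,z_{n+k}$.

(c) Let $U$ be continuous. Recursions with bounded $k$ and $r$ exist for infinitely many $n$ if and only if $z_1$ satisfies an algebraic differential equation. This condition fails almost surely for $U=\sum_{j\ge0}u_j\lambda^j/j!$ with $u_j$ independent and uniform on $[0,1]$.}

\smallskip
The two bounds in Eq.~(\ref{fixed}) differ by at most two.

The remaining results concern the hierarchy itself. Put $V({\bm t};\lambda)=\sum_{j\ge1}t_j\lambda^j$. Let $\tau_n({\bm t})$ be the integral (\ref{zn}) with $e^{s\lambda}$ replaced by $e^{2V({\bm t};\lambda)}$, so that $z_n(s)=\tau_n(s/2,0,\dots)$. Its bosonic counterpart is
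\begin{equation}
\tau_n^{(-)}({\bm t})=\frac1{(2n)!}\int_{[1,\infty)^{2n}}|\Delta({\bm\lambda})|\prod_{i=1}^{2n}v(\lambda_i)e^{-V({\bm t};\lambda_i)}d\lambda_i,
\qquad v(\lambda)=\frac{e^{-U(\lambda)/2}}{\sqrt{\lambda^2-1}}.
\end{equation}
Every complex skew-symmetric matrix $A=(A_{ij})_{i,j\ge0}$ defines a solution of the Pfaff--KP hierarchy \cite{ASvM},
\begin{equation}
\tau_n^A({\bm t})=\Pf\big[(EAE^{\rm T})_{ij}\big]_{0\le i,j<2n},\qquad
E=e^{V({\bm t};\Lambda)},\quad\Lambda_{ij}=\delta_{i+1,j}.
\end{equation}
We regard all these functions as formal power series, and assign order $j$ to $t_j$ and to $\partial/\partial t_j$. The notation $F\equiv_rF'$ means agreement through order $r$.

\smallskip
{\bf Theorem 3.} {\it Let $k\ge1$, $r\ge0$ and $n\ge2(4k+r)^2$. For every $A$ and every $c\ne0$ there is a weight $w$, equal to $1-\lambda^2$ times a complex polynomial, such that}
\begin{equation}\label{embed}
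\tau_{n+m}\equiv_r c\,\tau_m^A,\qquad 0\le m\le k.
\end{equation}

{\bf Theorem 4.} {\it Let $n,k,r\ge1$. Consider polynomial identities among the derivatives of order at most $r$ of $\tau_n,\dots,\tau_{n+k-1}$ at ${\bm t}={\bm0}$ that hold for all real polynomial actions.

(a) If $n\ge2(3r+4k)^2$, each such identity holds for $\tau^A_n,\dots,\tau^A_{n+k-1}$, for every $A$.

(b) If $r\le2n$ and $r(r-1)>8(n-1)$, this conclusion is false, already for $k=1$.

(c) For the bosonic functions, let $U$ range over smooth actions that are linear with positive slope for large $\lambda$. Then the conclusion of (a), with $\tau^A(-{\bm t})$ in place of $\tau^A({\bm t})$, holds for all $n,k,r$.}

\smallskip
Thus, for fixed $k$, identities special to the fermionic integrals first appear at an order proportional to $\sqrt n$.

\medskip
{\it Pfaff $\tau$ functions from sparse moment sequences.}---We prove Theorems 3, 4 and 1(b) in four steps.

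{\it (i)}---We first reduce the problem to algebra. Let $\mu_l=\int_{-1}^1\lambda^lw\,d\lambda$, and let $\mu$ denote the functional $\lambda^l\mapsto\mu_l$. Then
\begin{equation}\label{jet}
z_m^{(j)}(0)=Z_{m,j}[\mu]:=\frac1{m!}\,\mu^{\otimes m}\big[(\lambda_1+\dots+\lambda_m)^j\Delta({\bm\lambda})^4\big]
\end{equation}
is a polynomial in $\mu_0,\dots,\mu_{4m-4+j}$. So is every derivative of $\tau_m$ of order $j$ at ${\bm t}={\bm0}$.

For $U=\sum_{j\le L}u_j\lambda^j$, the Jacobian $(\partial\mu_l/\partial u_j)_{l,j\le L}=(\mu_{l+j})$ is positive definite. Hence an identity valid for all polynomial actions holds on an open set of moments, and therefore for all complex moment sequences. A real shift of $s$ only changes the action. Consequently, a universal recursion (\ref{rec}) exists if and only if the corresponding polynomials $Z_{m,j}$ are algebraically dependent.

In Theorem 1(b) there are $k(r+1)$ polynomials in $4(n+k-1)+r+1$ moments. They are dependent once $r+1>4+4n/(k-1)$. This proves the upper bounds in both parts of Theorem 1.

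By de Bruijn's formula \cite{dB},
\begin{equation}\label{M}
\tau_m=\tau_m^M,\qquad M_{ij}=(j-i)\mu_{i+j-1}.
\end{equation}
For any skew-symmetric $B$, the minor summation formula \cite{IW} gives
\begin{equation}\label{schur}
\tau_m^B({\bm t})=\sum_{|I|=2m}\Pf(B_I)\,S_I({\bm t}).
\end{equation}
Here $I=\{i_0<\dots<i_{2m-1}\}$, $B_I$ is the principal submatrix, and $S_I$ is the Schur polynomial of the partition with parts $i_a-a$. It has order $\|I\|=\sum_a(i_a-a)$. We shall use the elementary implication
\begin{equation}\label{window}
\|I\|\le r\quad\Longrightarrow\quad[0,|I|-r)\subset I\subset[0,|I|+r),
\end{equation}
where intervals consist of integers.

Suppose the leading $N\times N$ block $B_{11}$ is invertible. Let $\hat B=B_{22}-B_{21}B_{11}^{-1}B_{12}$ be its Schur complement, indexed from zero. For $I=[0,N)\cup(N+I')$,
\begin{equation}\label{compl}
\Pf B_I=\Pf B_{11}\,\Pf\hat B_{I'},\qquad S_I=S_{I'}.
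\end{equation}

{\it (ii)}---We now construct the example. Fix integers $K,T\ge1$ and put $h_{\sigma\kappa}=\sigma+1+2\kappa T$. Call a skew-symmetric matrix $A$ {\it admissible} if
\begin{equation}\label{adm}
A_{ab}=\frac{\delta\,R_\sigma(\delta^2)}{\prod_{\kappa=1}^{K-1}(h_{\sigma\kappa}^2-\delta^2)}
\qquad\text{for }\ \delta=b-a>0,\quad\sigma=a+b\le T,
\end{equation}
where each $R_\sigma$ is a polynomial of degree less than $K$. The denominator is positive.

\smallskip
{\bf Lemma.} {\it Let $n\ge3KT$, let $A$ be admissible and let $c\neq0$. There is a complex moment sequence such that $\tau_{n+m}\equiv_rc\,\tau_m^A$ whenever $m,r\ge0$ and $4m+r\le T$.}

\smallskip
{\it Proof.} Put $N=2n$ and $\nu_p=\mu_{N-2+p}$, so that $M_{ij}=(j-i)\nu_{i+j-N+1}$. For $1\le\kappa<K$ and $1\le\sigma\le T$, define
\begin{equation}
p_\kappa=n-\kappa T,\qquad q_{\sigma\kappa}=n+\kappa T+\sigma+1.
\end{equation}
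Set $\nu_0=\nu_{p_\kappa}=1$, leave $\nu_{q_{\sigma\kappa}}$ and $\nu_{N+\sigma+1}$ free, and set all other $\nu_p$ to zero. The listed indices are distinct. Apart from $0$, they are at least $L=n-(K-1)T$, and
\begin{equation}\label{gap}
L\ge3T,\qquad3L>N+T+1.
\end{equation}

The leading $N\times N$ block $M_{11}$ vanishes above its antidiagonal, so $\Pf M_{11}=(N-1)!!$. Its antidiagonal part has inverse $\delta_{i+j,N-1}/(i-j)$, and $M_{11}^{-1}$ is a finite Neumann series about that inverse. It follows that $\hat M_{ab}$ is a polynomial in $\nu_1,\nu_2,\dots$, and that the indices in each monomial add up to $N+\sigma+1$. For $\sigma\le T$, Eq.~(\ref{gap}) removes all monomials with three or more factors. What remains is
\begin{equation}
\hat M_{ab}=\delta\,\nu_{N+\sigma+1}+\sum_{\substack{i+j=N-1\\ i,j\ge0}}\frac{(N+a-i)(N+b-j)}{i-j}\,\nu_{i+a+1}\nu_{j+b+1}.
\end{equation}
With $p=i+a+1$ and $q=j+b+1$, the fraction equals
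\begin{equation}
\frac{(q-\delta)(p+\delta)}{\delta+p-q}=\frac{pq}{\delta+p-q}-\delta.
\end{equation}
The only pairs of listed positive indices with sum $N+\sigma+1$ are $\{p_\kappa,q_{\sigma\kappa}\}$. Since $L>T$, both orderings of each pair occur in the sum. As $q_{\sigma\kappa}-p_\kappa=h_{\sigma\kappa}$, we obtain
\begin{equation}
\hat M_{ab}=\delta\left[\nu_{N+\sigma+1}+2\sum_{\kappa=1}^{K-1}\nu_{q_{\sigma\kappa}}
\left(\frac{p_\kappa q_{\sigma\kappa}}{\delta^2-h_{\sigma\kappa}^2}-1\right)\right].
\end{equation}
By partial fractions, the free moments can be chosen so that $\hat M_{ab}=A_{ab}$ for all $a+b\le T$.

Now apply Eq.~(\ref{schur}) to $\tau_{n+m}$, and take $|I|=N+2m$ with $\|I\|\le r$. Suppose $I$ omits some $i<N$. By Eq.~(\ref{window}), $i\ge N+2m-r$. Thus $i'=N-1-i<T$, and $i'$ belongs to $I$. The entry $M_{i'j}=(j-i')\nu_{j-i}$ vanishes unless $j=i$ or $j\ge i+L\ge N+2m+r$. No such $j$ lies in $I$. Hence $M_I$ has a zero row and does not contribute.

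The remaining sets are covered by Eq.~(\ref{compl}). Any two elements of $I'$ add up to at most $4m-3+r\le T$, so $\hat M_{I'}=A_{I'}$. This proves the lemma for $c=(N-1)!!$. For general $c$, choose $\gamma$ with $\gamma^n(N-1)!!=c$, apply the construction to $A/\gamma$, and multiply all moments by $\gamma$. \hfill$\square$

\smallskip
For Theorem 3, take $T=4k+r$ and $K=\lceil T/2\rceil$. Then $3KT\le2T^2$. Each antidiagonal $\sigma\le T$ has at most $K$ entries with $a<b$, so every $A$ is admissible by Lagrange interpolation. Only finitely many moments enter Eq.~(\ref{embed}). They are realized by a weight of the stated form, because the Gram matrices of $1-\lambda^2$ are invertible.

{\it (iii)}---Next we prove Theorem 4. For part (a), put $m_0=\lceil r/2\rceil$ and $n_0=n-m_0$. Let $B$ be skew-symmetric with an invertible leading block $B_{11}$ of size $2n_0$. Equations (\ref{schur})--(\ref{compl}) give
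\begin{equation}
\tau^B_{n_0+m}\equiv_r\Pf B_{11}\;\tau_m^{\hat B},\qquad m\ge m_0.
\end{equation}
We have $4(m_0+k-1)+r\le3r+4k-2$ and $n_0\ge2(3r+4k-2)^2$. By Theorem 3, some moment sequence reproduces $\tau_n^B,\dots,\tau^B_{n+k-1}$ through order $r$. By step (i), the identity holds for this sequence, and hence for $B$. It extends to all $B$ by continuity.

For part (b), put $N=2n$. The minor $\Pf B_{11}$ and the $r(r+1)/2$ minors associated with hook partitions of size at most $r$ are linear combinations of derivatives of $\tau_n^B$ of order at most $r$. The hook minors are, up to sign, distinct entries of $(\Pf B_{11})B_{11}^{-1}B_{12}$. Therefore these $1+r(r+1)/2$ minors are algebraically independent for general $B$. For $B=M$ they depend on only $4n-3+r$ moments, so they are dependent when $r(r-1)>8(n-1)$.

For part (c), de Bruijn's formula gives $\tau_n^{(-)}({\bm t})=\tau_n^A(-{\bm t})$ with
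\begin{equation}
A_{ij}=\iint\operatorname{sgn}(y-x)\,x^iy^j\,v(x)v(y)\,dx\,dy.
\end{equation}
It suffices to show that, for each $L$, the possible values of $(A_{ij})_{i<j<L}$ contain an open set. Let $v_0$ be a sum of $L$ nonnegative smooth bumps in disjoint compact subintervals of $(1,\infty)$. Suppose the differential at $v_0$, taken on compactly supported smooth variations, is not onto. Then a nonzero real antisymmetric polynomial $Q(x,y)$, of degree less than $L$ in each variable, satisfies
\begin{equation}
\int\operatorname{sgn}(y-x)\,Q(x,y)\,v_0(y)\,dy=0,\qquad x>1.
\end{equation}
On each of the $L+1$ complementary intervals this is a polynomial identity in $x$. Subtracting adjacent identities shows that $Q(x,\cdot)$ integrates to zero against each bump. It thus has $L$ zeros, which forces $Q=0$. So the differential is onto. It remains onto at $v_0+\epsilon e^{-\lambda}/\sqrt{\lambda^2-1}$ for small $\epsilon>0$, and this weight is in the allowed class.

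{\it (iv)}---We turn to the lower bound in Theorem 1(b). Restrict to ${\bm t}=(t_1,0,\dots)$, write $\langle x^ay^b\rangle=A_{ab}$, and set
\begin{equation}
\alpha_c(t_1)=\tfrac12\big\langle(y-x)(xy)^ce^{t_1(x+y)}\big\rangle,\qquad c\ge0.
\end{equation}
The polynomials $(y-x)(xy)^c(x+y)^j$ form a basis of the antisymmetric polynomials. Hence the numbers $\alpha_c^{(j)}(0)$ are coordinates on skew-symmetric matrices. The entry $(EAE^{\rm T})_{ab}=\langle x^ay^be^{t_1(x+y)}\rangle$ is a linear combination of derivatives of those $\alpha_c$ with $2c<a+b$. Therefore
\begin{equation}
\tau_m^A=\tau_{m-1}^A\,\alpha_{2m-2}+\big(\text{a polynomial in }\alpha_0,\dots,\alpha_{2m-3}\text{ and their derivatives}\big).
\end{equation}
Solving successively for $\alpha_0,\alpha_2,\dots$, we can make $\tau_1^A,\dots,\tau_k^A$ any power series with nonzero constant terms. Their coefficients through order $r$ involve only the coordinates with
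\begin{equation}\label{coords}
c<K:=2k-1,\qquad\sigma=2c+1+j\le T:=4k+r.
\end{equation}

We claim that these coordinates take arbitrary values on admissible matrices. Different $\sigma$ can be treated separately. If the claim failed for some $\sigma$, there would be a nonzero real form
\begin{equation}
\Phi=(y-x)\sum_{c<K'}\gamma_c\,(xy)^c(x+y)^{\sigma-1-2c},\qquad K'=\min(K,\lceil\sigma/2\rceil),
\end{equation}
with $\langle\Phi\rangle=0$ for every $R_\sigma$ in Eq.~(\ref{adm}). This form is a power of $x+y$ times a form of degree $2K'-1$. Multiplication by $x+y$ does not increase the number of sign changes in a coefficient sequence \cite{Karlin}. So the coefficients of $\Phi$ change sign at most $2K-1$ times. By antisymmetry, those with $\delta>0$ change sign at most $K-1$ times. We can then choose $R_\sigma$ so that $R_\sigma(\delta^2)$ has the sign of each nonzero coefficient with $\delta>0$. This gives $\langle\Phi\rangle>0$, a contradiction.

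If $n\ge6k(4k+r)$, the lemma applies with the values of $K$ and $T$ in Eq.~(\ref{coords}). The derivatives of $z_{n+1},\dots,z_{n+k}$ through order $r$ then take all values with $z_m(0)\ne0$, so they are algebraically independent. This proves Eq.~(\ref{kterm}).

\medskip
{\it The three-term recursion.}---To finish Theorem 1(a), we show that a Jacobian has full rank at one explicit point. The proof has three steps. Throughout, $n\ge2$, $N=2n$ and $J=N-2$. We write $s^{[j]}=s^j/j!$, which is zero for $j<0$.

{\it (i)}---Take the moment sequence $\mu_l=\delta_{lJ}+\epsilon\delta_{lu}$, where $u\ge0$ is an integer. The function $z_m(s)$ is the Pfaffian (\ref{M}) built from
\begin{equation}
\mu_l(s)=\partial_s^lz_1(s)=s^{[J-l]}+\epsilon s^{[u-l]}.
\end{equation}
This Pfaffian has integer coefficients and degree $m$, and the indices in each monomial add up to $2m(m-1)$. Denoting $\partial/\partial\epsilon$ at $\epsilon=0$ by a dot, we therefore have
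\begin{equation}\label{var}
\dot z_{n-1}=F_u\,s^{[u]},\qquad
\dot z_n=(N-1)!!\,G_{u-J}\,s^{[u-J]},\qquad
\dot z_{n+1}=(N-1)!!\,s^{[u-2N]},
\end{equation}
with $F_u$ an integer. To obtain the last coefficient, let one variable $x$ carry the perturbation. The other $n$ integrations extract a monomial of total degree $nJ$, which is already the degree of $\Delta(\lambda_1,\dots,\lambda_n)^4$. Thus only the term $x^{2N}$ of $\prod_i(x-\lambda_i)^4e^{s\lambda_i}$ contributes.

The middle coefficient is given by
\begin{equation}\label{G}
G_0=n,\qquad G_1=\frac n{N-1},\qquad
G_j=\frac{(-1)^{j-1}j!}{2(N-1)(N-3)\cdots(N+1-2j)}\quad(2\le j\le N+1).
\end{equation}
The case $j=0$ follows from homogeneity. For $1\le j\le N+1$, use Eq.~(\ref{schur}) with $u=J+j<2N$. Rows of $M$ with index at least $N$ are of order $\epsilon$, and entries joining two such indices vanish. So only the hooks
\begin{equation}
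I=\big([0,N)\setminus\{N-1-b\}\big)\cup\{N+a\},\qquad a+b+1=j,
\end{equation}
contribute at first order. For these,
\begin{equation}
\Pf M_I=\epsilon(-1)^b(N-1)!!\,\frac{N+a-b}{N-1-2b}+O(\epsilon^2),\qquad
S_I(s/2,0,\dots)=\binom{j-1}b2^{-j}s^{[j]}.
\end{equation}
Hence
\begin{equation}
G_j=2^{-j}\sum_{b=0}^{j-1}(-1)^b\binom{j-1}b\Big(1+\frac j{N-1-2b}\Big).
\end{equation}
When $j=N+1$, the term $b=N$ corresponds to no set $I$, but it vanishes. Equation (\ref{G}) now follows from the partial fraction identity
\begin{equation}
\sum_{b=0}^l\binom lb\frac{(-1)^b}{X-2b}=\frac{(-2)^l\,l!}{X(X-2)\cdots(X-2l)}.
\end{equation}

{\it (ii)}---Of the coefficient $F_u$ we need only its parity:
\begin{equation}\label{odd}
F_u\ \text{is odd for }0\le u<J\text{ and for }u=2N-2,\ 2N-1.
\end{equation}
Work in the ring of integer combinations of the $s^{[j]}$, modulo $2$ and $\epsilon^2$. Entries of $M$ with $j-i$ even vanish, so
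\begin{equation}
z_{n-1}\equiv\det[\mu_{2a+2b}(s)]_{0\le a,b\le n-2}.
\end{equation}
In this symmetric determinant a permutation cancels its inverse, and only involutions survive. A transposition $(a\,b)$ contributes $\mu_{2a+2b}(s)^2$. Since $\binom{2j}j$ is even for $j>0$, this square is $1$ if $a+b=n-1$ and $0$ otherwise. Therefore
\begin{equation}
z_{n-1}\equiv\mu_0(s)\prod_{1\le a<(n-1)/2}\big[1+\mu_{4a}(s)\mu_{2J-4a}(s)\big],
\end{equation}
with one more factor $\mu_J(s)$ if $n$ is odd. The coefficient of $\epsilon$ gives $F_u\equiv1$ for $u<J$, and
\begin{equation}
F_u\equiv1+\binom uJ\sum_{1\le a\le(n-1)/2}\binom{u-J}{J-4a}\qquad(u\ge J).
\end{equation}
For $u=2N-2$ or $2N-1$, Lucas' theorem reduces the second term to
\begin{equation}
\binom{2n-1}{n-1}(2^{n-1}-n)\equiv n\binom{2n-1}{n-1}=(2n-1)\binom{2n-2}{n-1}\equiv0.
\end{equation}
This proves Eq.~(\ref{odd}).

{\it (iii)}---Suppose that the derivatives of $z_{n-1},z_n,z_{n+1}$ through order $N-1$ are algebraically dependent. Their differentials are then linearly dependent at every moment sequence. Use the rational point $\mu_l(1)$ with $\epsilon=0$, and note that $\partial_s^js^{[p]}=p(p-1)\cdots(p-j+1)/p!$ at $s=1$. By Eq.~(\ref{var}), there are polynomials $C_-,C_0,C_+$ with rational coefficients and degree less than $N$, not all zero, such that
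\begin{equation}\label{syz}
\frac{C_-(u)F_u}{u!}+\frac{C_0(u-J)\,G_{u-J}}{(u-J)!}+\frac{C_+(u-2N)}{(u-2N)!}=0
\end{equation}
for every $u\ge0$. Terms containing the factorial of a negative integer are absent.

For $u<J$, Eq.~(\ref{odd}) forces $C_-(u)=0$. Thus $C_-(u)=u(u-1)\cdots(u-J+1)\,\ell(u-J)$ with $\deg\ell\le1$. The next $N+2$ equations read
\begin{equation}\label{two}
\ell(j)F_{J+j}+C_0(j)G_j=0,\qquad0\le j\le N+1.
\end{equation}
If $\ell=0$, then $C_0=0$ because these $G_j$ are nonzero, and Eq.~(\ref{syz}) gives $C_+=0$. So $\ell\ne0$. Rescale so that $\ell(N)$ and $\ell(N+1)$ are coprime integers. Then $\ell$ is integer-valued on the integers.

Let $v_2$ be the exponent of $2$ in a rational number, and put $e=v_2(N!)-1$. Since $N\ge4$ is even, Eq.~(\ref{G}) gives
\begin{equation}
v_2(G_j)<e\quad(0\le j<N),\qquad v_2(G_N)=v_2(G_{N+1})=e.
\end{equation}
By Eq.~(\ref{two}), $v_2(C_0(j))>-e$ for $0\le j<N$. The $N$th finite difference of $C_0$ vanishes, so the same inequality holds for $j=N$ and $j=N+1$. At these two points, Eq.~(\ref{two}) shows that $\ell(j)F_{J+j}$ is even. By Eq.~(\ref{odd}), both $\ell(N)$ and $\ell(N+1)$ are even. This contradiction completes the proof of Theorem 1.

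\medskip
{\it Recursions for a fixed action.}---We prove Theorem 2 in three steps. In the first two, $U$ is a real polynomial of degree $d\ge13$, and $D=d-1$. The upper bound in Eq.~(\ref{fixed}) is again a count. Integrating the derivative of $(1-\lambda^2)^2\lambda^le^{U+s\lambda}$ expresses $\mu_{l+d+1}(s)$ through lower moments. Hence all derivatives of all $z_m$ lie in ${\mathbb C}(s,\mu_0(s),\dots,\mu_d(s))$, and a recursion exists once $3(r+1)>d+1$. The bound $2n$ comes from Theorem 1.

{\it (i)}---We first show that a recursion for the interval $[-1,1]$ holds for a $D$-parameter family of functionals. Let ${\cal L}=U'(\partial_s)+s$. Let $f_\pm(s)$ be the integral of $e^{U+s\lambda}$ from infinity to $\pm1$, starting in a direction where the leading term of $U$ is negative. Then
\begin{equation}
{\cal L}f_\pm=e^{U(\pm1)\pm s},\qquad z_1=(1-\partial_s^2)(f_+-f_-).
\end{equation}
The functions $f_\pm$ and the elements of $Y=\ker{\cal L}$ are entire. We claim that every algebraic differential equation over ${\mathbb C}(s)$ satisfied by $z_1$ is also satisfied by $z_1+(1-\partial_s^2)y$, for every $y\in Y$.

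We use a standard argument of Picard--Vessiot theory \cite{PS}. Let $\Gamma$ be the differential Galois group of $(\partial_s^2-1){\cal L}$ over ${\mathbb C}(s)$. It acts on $e^s$ through a character $\chi$ of infinite order. The generalized Airy operator ${\cal L}$ is irreducible over ${\mathbb C}(s)$, since its only slope at infinity, $d/(d-1)$, has denominator equal to its order \cite{Katz}. Thus $Y$ is an irreducible $\Gamma$-module.

Let $H\subset\Gamma$ be the normal subgroup that fixes $e^s$ and every element of $Y$. The map $g\mapsto(gf_+-f_+,\,gf_--f_-)$ identifies $H$ with a $\Gamma$-submodule of
\begin{equation}
(\chi^{-1}\otimes Y)\oplus(\chi\otimes Y).
\end{equation}
The summands are irreducible, and they are inequivalent because their determinants differ. Hence $H$ either contains the first summand or fixes $f_+$.

Suppose $H$ fixes $f_+$. The group $\Gamma/H$ is reductive, since it acts faithfully and semisimply on $Y\oplus{\mathbb C}e^s$. So $Y$ has an invariant complement in $Y+{\mathbb C}f_+$. Some $f_++y$ then transforms by $\chi$, and so equals $R(s)e^s$ with $R$ rational. This function is entire, so $R$ is a polynomial. But $U'(\partial_s+1)R+sR$ cannot equal the nonzero constant $e^{U(1)}$. Therefore $H$ contains all maps $(f_+,f_-)\mapsto(f_++y,f_-)$, which proves the claim.

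Fix a real $s$, and let $\mu^{(s)}$ be integration against $we^{s\lambda}$ on $[-1,1]$. Let $\varphi$ be any functional on polynomials that satisfies
\begin{equation}\label{pearson}
\varphi\big(f'+(U'+s)f\big)=0\qquad\text{for all polynomials }f,
\end{equation}
and put $\psi(f)=\varphi((1-\lambda^2)f)$. The first $D$ moments of $\varphi$ are arbitrary, and $\varphi(\lambda^l)=y^{(l)}(s)$ for some $y\in Y$. By the claim, any recursion (\ref{rec}) implies
\begin{equation}\label{family}
P\big(s;Z_{m,j}[\mu^{(s)}+\psi]\big)=0\qquad\text{for all such }\psi.
\end{equation}

{\it (ii)}---We now let $s\to+\infty$ in such a way that a prescribed number $n_0\ge0$ of integration variables stay at the endpoint $\lambda=1$. Put $\xi=s^{1/D}$ and $x=\lambda/\xi$, and let $\eta$ be the leading coefficient of $U'$. After division by $s$, the recurrence (\ref{pearson}) tends to
\begin{equation}
\eta\,\varphi(x^{l+D})+\varphi(x^l)=0.
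\end{equation}
Let $x_1,\dots,x_D$ be the roots of $\eta x^D+1$, which are distinct and nonzero. Since $(1-\lambda^2)/\xi^2\to-x^2$, there are allowed functionals $\psi_{\bm\gamma}$, linear in ${\bm\gamma}\in{\mathbb C}^D$, whose moments in $x$ converge to those of $\sum_i\gamma_i\delta_{x_i}$.

Let $\bar\mu$ be $\mu^{(s)}$ normalized to unit mass. Under $\bar\mu$ we have $|x|\le1/\xi$. Also, by dominated convergence, the moments of $\zeta=s(1-\lambda)$ tend to those of $\zeta e^{-\zeta}d\zeta$ on $(0,\infty)$. With $\theta=s\xi$, consider
\begin{equation}
\rho=\theta^{4n_0-2}\bar\mu+\psi_{\bm\gamma}
\end{equation}
as a functional in $x$. It is a multiple of a functional occurring in Eq.~(\ref{family}). That multiple, and the change from $\lambda$ to $x$, rescale each $Z_{m,j}$ by a nonzero factor independent of ${\bm\gamma}$.

Expand Eq.~(\ref{jet}) for $\rho$ according to the number $p$ of variables integrated against $\bar\mu$. Their mutual Vandermonde factor is $\theta^{-2p(p-1)}\Delta({\bm\zeta})^4$. In all other factors they tend to $x=0$. The $p$th term is therefore
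\begin{equation}
\theta^{2n_0^2-2(p-n_0)^2}\Big(b_p\,Z_{m-p,j}\Big[\sum_i\gamma_ix_i^{4p}\delta_{x_i}\Big]+o(1)\Big),
\end{equation}
where $b_0=1$ and $b_p=\frac1{p!}\int\Delta({\bm\zeta})^4\prod_{i\le p}\zeta_ie^{-\zeta_i}d\zeta_i>0$. For $m\ge n_0$ the term $p=n_0$ dominates:
\begin{equation}\label{limit}
\frac{Z_{m,j}[\rho]}{b_{n_0}\theta^{2n_0^2}}\longrightarrow
Z_{m-n_0,j}\Big[\sum_i\gamma_ix_i^{4n_0}\delta_{x_i}\Big].
\end{equation}
Both sides are polynomials in ${\bm\gamma}$ of bounded degree, and the convergence is coefficientwise. By the Vandermonde formula, the first $D$ moments of the limiting functional are arbitrary.

For part (a), put $n_1=\min(n,\lfloor D/6\rfloor)\ge2$, $n_0=n-n_1$ and $r=2n_1-1$. The right sides of Eq.~(\ref{limit}), for $|m-n|\le1$ and $j\le r$, involve only the first $6n_1\le D$ moments. By Theorem 1(a) they are algebraically independent, so their Jacobian in ${\bm\gamma}$ has full rank somewhere. The same then holds for the left sides, for all large $s$. Equation (\ref{family}) forces $P(s;\cdot)=0$ for all large $s$, and hence $P=0$. Thus there is no recursion of order $2n_1-1$, which proves Eq.~(\ref{fixed}).

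For part (b), put $n_1=6k(4k+r)$ and $n_0=n-n_1$. The limits involve the first $4(n_1+k-1)+r+1\le D$ moments. The same argument applies, with Theorem 1(b) in place of Theorem 1(a).

{\it (iii)}---It remains to prove part (c). If $z_1$ satisfies an algebraic differential equation, its derivatives $\mu_l(s)$ generate a field of finite transcendence degree over ${\mathbb C}(s)$. Every $z_n$ then satisfies an equation whose order is at most that degree. Otherwise the $\mu_l(s)$ are algebraically independent over ${\mathbb C}(s)$. Every recursion is then an identity in the moments, so it is universal, and Theorem 1(b) bounds $n$ in terms of $k$ and $r$.

For the random action, fix a nonzero polynomial in $\mu_0,\dots,\mu_L$ with rational coefficients. Given $u_{L+1},u_{L+2},\dots$, it is an analytic function of $u_0,\dots,u_L$. This function is not identically zero, because the Jacobian $(\mu_{l+j})$ is invertible. Hence, almost surely, the numbers $\mu_l$ are algebraically independent over ${\mathbb Q}$. An algebraic differential equation for $z_1$ would have only finitely many coefficients, so the functions $\mu_l(s)$ would have finite transcendence degree over ${\mathbb Q}$. They would then satisfy a polynomial relation over ${\mathbb Q}$, and setting $s=0$ gives a contradiction.

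\medskip
{\it Conclusions.}---For fixed length and order, no recursion in the energy alone holds for all actions once $n$ is large. The action-dependent step in the derivation of Ref.~\cite{VK} is therefore unavoidable. For a real polynomial action of degree $d\ge13$, any three-term recursion valid for all large $n$ has order at least $2\lfloor(d-1)/6\rfloor$, whatever method produces it.

The obstruction disappears when one auxiliary variable is kept. The first Pfaff--KP equation expresses $\partial_{t_1}\partial_{t_3}\log\tau_n$ through derivatives in $t_1,t_2$ and the ratio $\tau_{n-1}\tau_{n+1}/\tau_n^2$. The companion equation of Hirota and Ohta \cite{HO},
\begin{equation}
(D_1^3-3D_1D_2+2D_3)\,\tau_{n+1}\cdot\tau_n=0,
\end{equation}
where $D_j$ is the Hirota derivative in $t_j$, expresses $\partial_{t_3}\log(\tau_{n+1}/\tau_n)$ through derivatives in $t_1,t_2$. Eliminating $t_3$ gives an action-independent equation of order four for four consecutive $\tau$ functions.

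Our upper bounds come from elimination and do not bound the degree of the recursion uniformly in $n$. They therefore do not by themselves provide a continuation to $n=0$. The constants in Eq.~(\ref{kterm}) and in Theorem 4 have not been optimized. It remains open whether the counting bound, which is exact for three terms, is also exact for longer recursions.

\end{document}
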